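# On the richness of the data needed for the uniqueness of overcomplete dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that every column of $B=AX$ combines $L\ge2$ of the $k$ atoms of a dictionary $A\in\mathbb R^{n\times k}$, where $k>n$ and the spark of $A$ exceeds $2L$. Aharon, Elad and Bruckstein proved that this factorization is unique if each of the $\binom kL$ possible supports carries $L+1$ non-degenerate signals. Garfinkle and Hillar allowed certain smaller families of supports, but asked for more than $(L-1)\binom kL$ signals on each.

We determine exactly which families of supports yield uniqueness when the non-zero coefficients are drawn from a density. Call a family *separating* if, of any two atoms, each occurs in some support without the other. This condition is necessary. With probability one, it is sufficient for every dictionary as above once each support carries $L^2$ signals, and for almost every dictionary once each carries $L+1$. The number $L+1$ cannot be lowered in general. The number $L^2$ is optimal up to a factor tending to $2$: for $L\ge3$ and suitable $k$, some dictionaries of maximal spark and some separating families admit a second factorization with $L\lfloor (L-1)/2\rfloor$ signals per support. Finally, when each signal is seen only through $L+1$ random linear measurements, we give a necessary and sufficient condition for almost sure uniqueness that covers every list of supports.

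*Keywords:* Uniqueness; Dictionary; Sparse representation; Spark; Separating family; Blind compressed sensing

## 1. Introduction

Let $A\in\mathbb R^{n\times k}$, with $k>n$, be a dictionary whose columns $a_1,\dots,a_k$ are called atoms. If every $2L$ atoms are linearly independent, a signal $b$ has at most one representation $b=Ax$ with $\|x\|_0\le L$. In dictionary learning $A$ is unknown as well. We receive $N$ such signals, arranged as the columns of

$$B=AX,\qquad \|x_i\|_0=L\quad(1\le i\le N),\tag{1}$$

and ask whether $B$ determines both factors.

By a *factorization* of $B$ we mean any pair $\tilde A\in\mathbb R^{n\times k}$, $\tilde X\in\mathbb R^{k\times N}$ with $B=\tilde A\tilde X$ and at most $L$ non-zeros in each column of $\tilde X$. Nothing else is assumed about this pair. Two factorizations are *equivalent* if they differ by a permutation and a non-zero rescaling of the atoms, compensated in the coefficients. For normalized atoms this is a signed permutation. We call (1) *unique* if every factorization is equivalent to it.

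The basic uniqueness theorem is due to Aharon, Elad and Bruckstein [1, Theorem 3]. Its richness assumption requires $L+1$ signals on every possible support. Two questions arise. Which families of supports determine the dictionary? How many signals must each support carry for such a family to do so?

In this work we answer the first question, for $L\ge2$, spark above $2L$ and random non-zero coefficients. The family must be separating, and nothing more is needed. The answer to the second question is $L+1$ for almost every dictionary, and of order $L^2$ for the worst one. The following table compares these results with earlier ones.

| Result | Supports | Signals per support | Dictionaries of spark $>2L$ | Coefficients |
|---|---|---|---|---|
| [1], [2] | all $\binom kL$ | $L+1$ | every | non-degenerate, or random |
| [3] | separating and regular | $(L-1)\binom kL+1$ | every | in general position |
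| Theorem 3(b) | separating | $L^2$ | every | random |
| Theorem 3(c) | separating | $L+1$ | almost every | random |

Sections 2 and 3 review the tools and the earlier work. Section 4 contains the uniqueness theorem and its proof. Section 5 shows that $L+1$ cannot be lowered, and that $L^2$ cannot be lowered by more than a factor of about two. Section 6 treats signals seen through $L+1$ random measurements each. There we obtain an exact criterion with no restriction on how often supports repeat.

*Note:* All matrices are real and all data are noiseless. Our statements hold outside a null set of coefficients, which may depend on $A$. This is a stronger requirement on the coefficients than the explicit conditions of [1,3].

## 2. Prior art—Sparse representations

### 2.1. Preliminaries

Write $[k]=\{1,\dots,k\}$. For $S\subseteq[k]$, let $\mathbb R^S$ be the space of vectors supported in $S$, let $A_S$ be the corresponding sub-matrix, and let $U(S)=A\mathbb R^S$. The *spark* $\sigma\{A\}$ is the least number of linearly dependent columns of $A$.

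**Theorem 1** (see [4]). *If every $2L$ or fewer columns of $A$ are independent, then each vector has at most one representation over $A$ with at most $L$ non-zeros.*

Consequently, for any non-empty collection of $L$-element sets $S$,

$$\bigcap_S U(S)=U\Big(\bigcap_S S\Big).\tag{2}$$

### 2.2. Theoretical tools

We use standard facts about the dimension of semialgebraic sets [5, Chapters 2 and 4]. A projection does not increase dimension. If a projection of $W$ has dimension at most $\alpha$ and all its fibers have dimension at most $\beta$, then $\dim W\le\alpha+\beta$. The zero set of a non-zero polynomial on $\mathbb R^p$ has dimension less than $p$, and a semialgebraic subset of $\mathbb R^p$ of dimension less than $p$ is Lebesgue null.

We also use the following theorem. Hall's theorem on distinct representatives is its special case for coordinate vectors.

**Theorem 2** (see [6]). *Subsets $R_1,\dots,R_q$ of a finite-dimensional vector space have linearly independent representatives $r_i\in R_i$ if and only if $\dim\operatorname{span}\bigcup_{i\in I}R_i\ge|I|$ for all $I\subseteq[q]$.*

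## 3. Prior art—Uniqueness of the dictionary

The proof in [1] clusters the signals by support and intersects the resulting subspaces. Its authors remark that $2k$ suitably overlapping groups of $L+1$ signals would suffice for this procedure. Hillar and Sommer [2] observed that the argument excludes only those competing factorizations that satisfy the same assumptions. They removed this restriction, using $L+1$ random signals on every support. They also showed that $L\binom kL^2$ fixed signals work for all dictionaries of spark above $2L$ at once.

The closest work to ours is that of Garfinkle and Hillar [3]. They introduced the separation condition into this problem, under the name *singleton intersection property*. They proved uniqueness, and also stability under noise, for separating families that are regular, meaning that all atoms lie in equally many supports. Their theorem needs more than $(L-1)\binom kL$ signals in general position on each support.

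Other results address different settings. These include hyperplane arrangements [7], complete dictionaries [8,9], and identification by $\ell^1$ and volume minimization [10]. Sitharam, Tarifi and Wang [11] use rigidity theory to study local uniqueness with known supports. For compressed signals, Gleichman and Eldar [12] showed that one common sensing matrix does not give uniqueness without further constraints. Sufficient conditions with varying sensing matrices appear in [13,14]. For a single subspace with missing entries, Hall-type conditions are given in [15].

Several of our tools have precedents. Stage 3 in Section 4.1 follows the principle that $d+1$ random equations single out a point of a $d$-dimensional family [16,17]. Writing the atoms of one dictionary sparsely in another also appears in [18]. The idea in Section 4.2, that generic data force a competitor to be generic too, comes from unlabeled rigidity [19]. The criterion of Section 6 is an analogue of Hendrickson's redundant rigidity [20].

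To our knowledge, none of these works characterizes the supports that give global uniqueness of the dictionary. Nor do they determine how many signals an arbitrary separating family needs.

## 4. Uniqueness of the factorization

Let $S_i$ be the support of $x_i$. We call the list $S_1,\dots,S_N$ the *pattern*. A signal *separates $j$ from $j'$* if its support contains $j$ and not $j'$. The pattern is *separating* if, for every ordered pair $j\ne j'$, some signal separates $j$ from $j'$. We make two assumptions.

1. *Support*: $L\ge2$, $k>n$, $|S_i|=L$ for all $i$, and $\sigma\{A\}>2L$. In particular, $n\ge2L$.
2. *Random coefficients*: The dictionary and the pattern are fixed, and the $NL$ non-zero entries of $X$ have a joint density.

**Theorem 3.** *Under the above assumptions, the following hold.*

*(a) If the pattern is not separating, then (1) is not unique.*

*(b) If the pattern is separating and each support that occurs carries at least $L^2$ signals, then (1) is unique with probability one.*

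*(c) If the pattern is separating and each support that occurs carries at least $L+1$ signals, then for almost every $A$, (1) is unique with probability one. Moreover, it is then the only pair, up to equivalence, among all products $B=\tilde A\tilde X$ with any number $k'$ of atoms and any column sparsities such that*

$$(n-1)k'+\|\tilde X\|_0\le(n-1)k+NL.\tag{3}$$

Here $\|\tilde X\|_0$ counts all non-zero entries. The last statement says that the true factorization is the only one with the fewest parameters. Thus neither $k$ nor $L$ has to be known.

**Proof of (a).** Suppose that every support containing $j$ also contains $j'$. Replace $a_j$ by $a_j+a_{j'}$, and subtract row $j$ of $X$ from row $j'$. The product is unchanged and no support grows. The new atom is parallel to no old one, since any three atoms are independent. □

### 4.1. Every dictionary

We derive (b) from a counting condition that allows arbitrary multiplicities. For a set of signals $M\subseteq[N]$, put

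$$J(M)=\bigcup_{i\in M}S_i,\qquad C_j(M)=\bigcap_{i\in M:\ j\in S_i}S_i\quad(j\in J(M)),$$

and for $\nu>0$ define

$$d_\nu(M)=\nu\,(k-|J(M)|)+\sum_{j\in J(M)}\big(|C_j(M)|-1\big).\tag{4}$$

For $\nu=n-1$, this counts the freedom left to the atoms when the subspaces $U(S_i)$, $i\in M$, are held fixed. It vanishes exactly when the signals in $M$ form a separating pattern. We call the pattern *$\nu$-rich* if

$$N-|M|>d_\nu(M)\quad\text{for every }M\subseteq[N]\text{ with }d_\nu(M)>0.\tag{5}$$

Taking $M=[N]$ shows that a $\nu$-rich pattern is separating.

**Theorem 4.** *Under the two assumptions, a $(2L-1)$-rich pattern makes (1) unique with probability one. A pattern is $(2L-1)$-rich whenever each atom is used by at least $2L^2$ signals and each ordered pair of atoms is separated by at least $L^2$ signals.*

**Proof.** We first reduce the dimension to $2L$. We then bound the dimension of the set of dictionaries that reproduce given subspaces $U(S_i)$. Finally, we show that every other signal imposes an equation on a competitor.

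*Stage 1: Reducing the dimension*

Choose $R\in\mathbb R^{2L\times n}$ such that every $2L$ columns of $RA$ are independent. Almost every $R$ will do, since each of the relevant determinants is a non-zero polynomial in $R$.

Suppose that $(RA,X)$ is the unique factorization of $RB$. Then $X$ has full row rank. Indeed, if $v^TX=0$ with $v\ne0$, then $(RA+uv^T,X)$ is a factorization for every $u$, and a suitable $u$ creates a zero column.

Now let $B=\tilde A\tilde X$ be a factorization. The pair $(R\tilde A,\tilde X)$ is equivalent to $(RA,X)$, so after permuting and rescaling we have $\tilde X=X$. Then $(\tilde A-A)X=0$, and hence $\tilde A=A$.

It therefore suffices to prove, for any $n\ge2L$, that an $(n-1)$-rich pattern gives uniqueness with probability one. We write $d=d_{n-1}$.

*Stage 2: Dictionaries that span given supports*

For $G\in\mathbb R^{n\times k}$, let $M(G)$ be the set of $i$ for which $U(S_i)$ is spanned by $L$ columns of $G$. Let $Z_M$ be the semialgebraic set of matrices $G$ with unit columns and $M(G)=M$. We claim that

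$$\dim Z_M\le d(M),\tag{6}$$

and that if $d(M)=0$, every $G\in Z_M$ equals $A$ up to permutation and scaling.

There are finitely many choices of $L$-element sets $T_i$, $i\in M$. Fix one choice, together with a matrix $G\in Z_M$ such that $G\mathbb R^{T_i}=U(S_i)$ for all $i\in M$. Abbreviate $J=J(M)$ and $C_j=C_j(M)$.

Define $P\in\mathbb R^{k\times k}$ column by column. If $t\in T_i$ for some $i\in M$, then $g_t=Ap_t$ for some $p_t\in\mathbb R^{S_i}$. By Theorem 1, this vector does not depend on the choice of $i$. For all other $t$, put $p_t=0$. Since $AP\mathbb R^{T_i}=U(S_i)$ has dimension $L$,

$$P\mathbb R^{T_i}=\mathbb R^{S_i}\qquad(i\in M).\tag{7}$$

Thus $P$ has range $\mathbb R^J$, and its kernel has dimension $k-|J|$.

Consider the linear space

$$E=\{G'\in\mathbb R^{n\times k}:\ G'\mathbb R^{T_i}\subseteq U(S_i)\text{ for all }i\in M\}.$$

The restrictions of its members to $\ker P$ form a space of dimension at most $n(k-|J|)$. A member that vanishes on $\ker P$ has the form $KP$ for a linear map $K:\mathbb R^J\to\mathbb R^n$. By (7), $K\mathbb R^{S_i}\subseteq U(S_i)$ for all $i\in M$. So (2) gives $Ke_j\in U(C_j)$ for each $j\in J$. Hence

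$$\dim E\le n(k-|J|)+\sum_{j\in J}|C_j|=d(M)+k.$$

The space $E$ is a product of $k$ non-zero subspaces, one for each column. Its members with unit columns therefore form a product of spheres of dimension $\dim E-k$. This proves (6).

If $d(M)=0$, then $J=[k]$, the matrix $P$ is invertible, and $G=AP$. For each $j$, intersect (7) over the $i\in M$ with $j\in S_i$. Since $C_j=\{j\}$, we obtain $P\mathbb R^{\bigcap T_i}=\mathbb Re_j$. So every $e_j$ is parallel to a column of $P$, and $P$ is a scaled permutation.

*Stage 3: Counting the remaining signals*

It suffices to consider competitors with unit columns. Non-zero columns can be rescaled. A zero column can be replaced by a unit vector after its row of coefficients is erased. The result has a zero row, so it is still inequivalent to $(A,X)$.

Fix $M$ with $d(M)>0$. Let $W_M$ be the set of pairs $(G,X)$ such that $G\in Z_M$, each $x_i$ lies in $\mathbb R^{S_i}$, and each $Ax_i$ is a combination of at most $L$ columns of $G$.

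Fix $G\in Z_M$ and $i\notin M$. No $L$ columns of $G$ span a space containing $U(S_i)$. The admissible vectors $x_i$ thus lie in a finite union of proper subspaces of $\mathbb R^{S_i}$. So the fiber of $W_M$ over $G$ has dimension at most $NL-(N-|M|)$. By (5) and (6),

$$\dim W_M\le d(M)+NL-(N-|M|)<NL.$$

The projection of $W_M$ to the space of coefficients is therefore null.

There are finitely many sets $M$. So with probability one, every competing dictionary $G$ has $d(M(G))=0$. By Stage 2 it equals $A$ up to permutation and scaling, and Theorem 1 then identifies the coefficients.

It remains to verify the second statement of the theorem. Let $d_{2L-1}(M)>0$, and count the $L(N-|M|)$ pairs $(i,j)$ with $i\notin M$ and $j\in S_i$. An atom $j\notin J(M)$ lies in at least $2L^2>L(2L-1)$ such pairs. If $j\in J(M)$ and $j'\in C_j(M)\setminus\{j\}$, then all signals that separate $j$ from $j'$ lie outside $M$. So this $j$ lies in at least $L^2>L(|C_j(M)|-1)$ pairs. At least one atom is of one of these two kinds, and summing gives (5). □

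**Proof of Theorem 3(b).** Each ordered pair is separated by at least $L^2$ signals. Each atom $j$ lies in at least two different supports, since it must be separated from another member of a support that contains it. So it is used by at least $2L^2$ signals, and Theorem 4 applies. □

Theorem 4 also contains the theorem of [1] in the random-coefficient form of [2], for $L\ge2$. If every support carries $L+1$ signals, then each atom is used at least $(L+1)(k-1)\ge2L^2$ times. Each ordered pair is separated at least $(L+1)(k-2)\ge L^2$ times.

### 4.2. Almost every dictionary

**Proof of Theorem 3(c).** Outside a null set, the entries of $A$ and the non-zero entries of $X$ are algebraically independent over $\mathbb Q$. We prove the statement for all such pairs, which suffices by Fubini's theorem.

Rescale the atoms so that the first row of $A$ consists of ones, and rescale $X$ accordingly. The remaining

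$$p=(n-1)k+NL$$

parameters are still algebraically independent. Any $L$ signals with the same support $S$ form a basis of $U(S)$.

*Stage 1: The data contain $p$ independent parameters*

Let $F$ be the field generated over $\mathbb Q$ by the entries of $B$. Each $U(S_i)$ has a basis with entries in $F$. By separation and (2), the line $\mathbb Ra_j$ is an intersection of such subspaces, so it too is spanned by a vector over $F$. Since the first entry of $a_j$ is $1$, we get $a_j\in F^n$. Solving $A_{S_i}z=b_i$ shows that the coefficients lie in $F$ as well. Hence $F$ has transcendence degree $p$.

*Stage 2: Every competitor is generic*

Let $B=\tilde A\tilde X$ satisfy (3). Delete any zero columns of $\tilde A$, and rescale each remaining column to have one entry equal to $1$. The other entries of $\tilde A$ and the non-zero entries of $\tilde X$ are at most $p$ numbers, and they generate a field containing $F$. So there are exactly $p$ of them, no column was deleted, and they are algebraically independent. This has two consequences.

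(i) Any $n$ or fewer columns of $\tilde A$ are independent.

(ii) If the supports of $q\le n$ columns $\tilde x_i$ have distinct representatives, then the corresponding signals are independent.

In each case it suffices to show that some minor is a non-zero polynomial in the parameters. For (i), specialize the columns to independent vectors with no zero entries, suitably scaled. For (ii), also specialize each $\tilde x_i$ to the coordinate vector of its representative.

*Stage 3: Recovering the atoms*

Take a signal $b_i$ and $L$ further signals with support $S_i$. These $L+1\le n$ signals are dependent. By (ii) and Hall's theorem, some $q$ of them use fewer than $q$ atoms of $\tilde A$ altogether, and so are dependent. Since any $L$ of them are independent, $q=L+1$. Thus there is an $L$-element set $T_i$ with

$$\operatorname{supp}\tilde x_i\subseteq T_i,\qquad \tilde A\mathbb R^{T_i}=U(S_i).$$

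By (i), identity (2) also holds for $\tilde A$. Therefore

$$\mathbb Ra_j=\bigcap_{i:\ j\in S_i}U(S_i)=\tilde A\,\mathbb R^{\bigcap_{i:\,j\in S_i}T_i},$$

and every atom of $A$ is parallel to a column of $\tilde A$. Theorem 1, applied to $\tilde A$, shows that each $\tilde x_i$ is the true representation over these columns. Hence $\|\tilde X\|_0=NL$, and (3) forces $k'=k$. □

## 5. The number of signals on each support

We now revisit the two multiplicities in Theorem 3. In a separating family every atom lies in at least two supports, so there are at least $2k/L$ supports. Equality holds when the atoms are the edges of a simple $L$-regular graph and the supports are its stars. For such a family, Theorem 3 needs $2k(1+1/L)$ signals for almost every dictionary, and $2kL$ signals for every dictionary. The next two results limit any further improvement for general separating families.

**Proposition 5.** *Under the two assumptions, let $k\ge2L+2$. There is a separating family for which $L$ signals per support almost surely do not give uniqueness, whatever the dictionary.*

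**Proof.** Take all $L$-element subsets of $\{1,\dots,L+1\}$ and all $L$-element subsets of $\{L+2,\dots,k\}$. This family is separating.

Identify $\operatorname{span}(a_1,\dots,a_{L+1})$ with $\mathbb R^{L+1}$. Let group $j$ consist of the $L$ signals from the first part of the family that omit $a_j$. Exchange one signal of group 1 with one signal of group 2. Let $w_j$ be the vector of signed maximal minors of the new group $j$, which is orthogonal to all its members.

The determinant of $[w_1,\dots,w_{L+1}]$ is a polynomial in the coefficients. It is non-zero when each original group consists of the atoms of its support and the exchanged signals are $a_2$ and $a_1$. So the $w_j$ almost surely form a basis.

Replace $a_1,\dots,a_{L+1}$ by the dual basis. Each new group is represented by $L$ of the new atoms. In this factorization, two signals with different true supports use the same set of $L$ atoms. So it is not equivalent to $(A,X)$. □

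The second construction shows that the gap between parts (b) and (c) of Theorem 3 is real.

**Theorem 6.** *For every $L\ge3$ and $n\ge2L$, there are $k>n$, a dictionary $A\in\mathbb R^{n\times k}$ with $\sigma\{A\}=n+1$, and a separating family with the following property. If each support carries at most $L\lfloor(L-1)/2\rfloor$ signals with random coefficients, then (1) is almost surely not unique.*

**Proof.** Take a finite $2L$-regular graph of girth greater than $n$, which exists by [21]. Let it have $v>n$ vertices, so that it has $k=Lv$ edges. Assign a vector $q_u\in\mathbb R^n$ to each vertex $u$. To each edge $uw$, oriented arbitrarily, assign the atom

$$a_{uw}=q_u-q_w.$$

Any $n$ edges form a forest, so their signed incidence vectors are independent. Hence, for almost every choice of the $q_u$, any $n$ atoms are independent and any three of the $q_u$ are independent. Fix such a choice. Then $\sigma\{A\}=n+1$, and no $q_u$ is parallel to an atom.

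At each vertex, split the $2L$ incident edges into two supports of size $L$. This gives $2v$ supports. Every edge lies in exactly two of them, and these two share no other edge. So the family is separating.

Consider a support with center $u_0$ and other endpoints $u_1,\dots,u_L$. Take $L$ signals on it, and write them as

$$b^{(r)}=\sum_{l=0}^L\beta^{(r)}_l q_{u_l}\qquad(1\le r\le L).$$

The numbers $\beta_1^{(r)},\dots,\beta_L^{(r)}$ are the coefficients of the signal up to sign, and $\beta_0^{(r)}$ is minus their sum. Almost surely $\beta^{(r)}_0\ne0$. Define

$$z=q_{u_0}+\sum_{l=1}^L\frac{\beta^{(l)}_l}{\beta^{(l)}_0}\,q_{u_l}.\tag{8}$$

In $b^{(r)}-\beta_0^{(r)}z$, the coefficients of both $q_{u_0}$ and $q_{u_r}$ vanish. Each of the $L$ signals is therefore a combination of $z$ and $L-1$ vertex vectors. For a batch of fewer than $L$ signals, omit the undefined terms of (8).

Divide the signals on each support into at most $\lfloor(L-1)/2\rfloor$ batches of size at most $L$. Form a dictionary from all the $q_u$ and one vector $z$ per batch. Its size is at most

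$$v+2v\lfloor(L-1)/2\rfloor\le Lv=k,$$

and we pad it to size $k$ arbitrarily. It represents every signal with at most $L$ atoms. It contains the $q_u$, so it is not equivalent to $A$. □

Let $\mu^*(L)$ be the least multiplicity that gives almost sure uniqueness for all separating families and all dictionaries satisfying the support assumption. For $L\ge3$ we have shown that

$$L\lfloor(L-1)/2\rfloor<\mu^*(L)\le L^2.\tag{9}$$

This also clarifies the remark in [1] about overlapping groups of $L+1$ signals. If every atom is the exact overlap of two groups, such data give uniqueness for almost every dictionary. For $L\ge5$, they need not do so for every dictionary, even one of maximal spark.

## 6. Application to compressed signals

Suppose now that we see only

$$y_i=\Phi_iAx_i\qquad(1\le i\le N),$$

where the matrices $\Phi_i\in\mathbb R^{(L+1)\times n}$ are known. A factorization is now a pair $(\tilde A,\tilde X)$ of the same size and sparsity as before, with $\Phi_i\tilde A\tilde x_i=y_i$ for all $i$. With only $L$ measurements per signal, almost every dictionary would fit the data. With $L+1$, condition (5) becomes an exact criterion.

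Write $d=d_{n-1}$, and put

$$s(M)=N-|M|-d(M),\qquad s^*=\min\{s(M):\ d(M)>0\}.$$

The pattern is $(n-1)$-rich exactly when $s^*>0$.

**Theorem 7.** *Suppose that the support assumption holds. Let the non-zero coefficients and the entries of the $\Phi_i$ have an everywhere positive joint density.*

*(a) If $s^*>0$, the factorization is unique with probability one.*

*(b) If $s^*=0$, uniqueness fails with positive probability.*

*(c) If $s^*<0$, there is almost surely a continuum of inequivalent factorizations.*

**Proof.** Part (a) follows Section 4.1. For (b) and (c), we deform the dictionary while keeping some of the subspaces $U(S_i)$ fixed.

*Stage 1: Sufficiency*

Fix a dictionary $G$ and an $L$-element set $T$ with $U(S_i)\not\subseteq G\mathbb R^T$. Choose $b\in U(S_i)\setminus G\mathbb R^T$. Choose also an $n\times L$ matrix $K$ of rank $L$ whose range contains $G\mathbb R^T$ but not $b$. If $y_i\in\Phi_iG\mathbb R^T$, then

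$$\det\big(\Phi_i[K,\ Ax_i]\big)=0.\tag{10}$$

This is a non-zero polynomial in $(x_i,\Phi_i)$, because $[K,b]$ has rank $L+1$.

So each signal outside $M(G)$ again costs at least one dimension. Stage 3 of Section 4.1 applies with $(x_i,\Phi_i)$ in place of $x_i$. It shows that almost surely every competing dictionary equals $A$ up to permutation and scaling. Applying (10) with $G=A$ almost surely excludes every support $T\ne S_i$. Finally, $\Phi_i$ is almost surely injective on $U(S_i)$, which determines $x_i$. This proves (a).

*Stage 2: Independent equations*

Let $s^*\le0$, and choose $M$ with $d(M)>0$ and $s(M)=s^*$. Sets with $d=0$ have $s\ge0$, so $M$ minimizes $s$ over all subsets of $[N]$. For any $M'\subseteq[N]$ define

$$\Delta(M')=\{\delta\in\mathbb R^{n\times k}:\ \delta_j\perp a_j\text{ for all }j,\ \ \delta\mathbb R^{S_i}\subseteq U(S_i)\text{ for all }i\in M'\},$$

where $\delta_j$ is column $j$ of $\delta$. By (2), $\dim\Delta(M')=d(M')$.

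For small $\delta\in\Delta(M)$, the dictionary $A+\delta$ spans $U(S_i)$ for each $i\in M$, and so fits these signals. For $i\notin M$, put

$$f_i(\delta)=\det\big(\Phi_i[(A+\delta)_{S_i},\ Ax_i]\big).$$

If $\Phi_iA_{S_i}$ has rank $L$ and $\delta$ is small, then $f_i(\delta)=0$ implies that $A+\delta$ fits $y_i$. We have $f_i(0)=0$. Writing $Ax_i=(A+\delta)x_i-\delta x_i$ shows that the derivative of $f_i$ at $0$ is

$$\ell_i(\delta)=-\det\big(\Phi_i[A_{S_i},\ \delta x_i]\big).$$

Let $R_i$ be the set of these functionals on $\Delta(M)$, as $(x_i,\Phi_i)$ varies. Their common kernel is $\Delta(M\cup\{i\})$. So for $I\subseteq[N]\setminus M$,

$$\dim\operatorname{span}\bigcup_{i\in I}R_i=d(M)-d(M\cup I)=|I|+s(M\cup I)-s(M)\ge|I|.$$

By Theorem 2, the $\ell_i$, $i\notin M$, are independent for some choice of the data. Independence is the non-vanishing of a polynomial, so it holds almost surely. It implies that each of these $\Phi_iA_{S_i}$ has rank $L$.

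If $s^*<0$, the common zeros of the $f_i$ near $0$ form a manifold of dimension $-s^*>0$. Distinct small $\delta$ give inequivalent dictionaries, since $\delta_j\perp a_j$. This proves (c).

*Stage 3: Changing one support*

Let $s^*=0$. Fix data for which the $\ell_i$, $i\notin M$, are independent. They then form a basis of the dual of $\Delta(M)$.

Choose $h\notin M$, and let $\delta^0$ span the common kernel of the $\ell_i$ with $i\ne h$. Since $\ell_h(\delta^0)\ne0$, there is $j\in S_h$ with $\delta_j^0\ne0$, and hence $\delta^0_j\notin\mathbb Ra_j$. As $k\ge2L+1$, there are two $L$-element sets, both different from $S_h$, whose intersection is $\{j\}$. By (2), one of them, say $T$, satisfies $\delta_j^0\notin U(T)$.

Change the data of signal $h$ to $x_h=e_j$ and a matrix $\Phi_h$ with $\det(\Phi_h[A_T,\delta_j^0])\ne0$. Replace $f_h$ by

$$g(\delta)=\det\big(\Phi_h[(A+\delta)_T,\ Ax_h]\big).$$

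Then $g(0)=0$. The derivative of $g$ at $0$ in the direction $\delta^0$ is $-\det(\Phi_h[A_T,\delta_j^0])\ne0$. So the square system consisting of $g=0$ and the remaining equations $f_i=0$ has an invertible Jacobian at $\delta=0$.

By the implicit function theorem, this system has a small solution $\delta$ for all data in an open neighborhood. The solution gives a factorization with dictionary $A+\delta$ in which $\tilde x_h$ is supported in $T$. Since $\delta$ is small, an equivalence with $(A,X)$ could not permute the atoms. But almost everywhere in the neighborhood, $x_h$ has support exactly $S_h$, which is not contained in $T$. This proves (b). □

The criterion can be checked in polynomial time. We have $\Delta(M\cup M')=\Delta(M)\cap\Delta(M')$ and $\Delta(M\cap M')\supseteq\Delta(M)+\Delta(M')$, so $s$ is submodular. Also, $d(M)>0$ exactly when $M$ avoids all signals that separate some $j$ from some $j'$. Hence $s^*$ is found by $k(k-1)$ submodular minimizations [22].

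## 7. Conclusions

For $L\ge2$, spark above $2L$ and random coefficients, we have replaced the richness assumption of [1] by a necessary and sufficient condition on the family of supports, namely separation. It suffices with $L+1$ signals per support for almost every dictionary, and with $L^2$ for every dictionary. The first number is optimal for general separating families, and the second has the optimal order. With $L+1$ random measurements per signal, the count (5) with $\nu=n-1$ decides almost sure uniqueness for every pattern.

We have not closed the factor of about two in (9). Nor do our results provide stability under noise or an efficient recovery algorithm. An exact criterion for complete signals with arbitrary multiplicities also remains open. Theorems 3(c) and 6 show that it must depend on more than the pattern and the spark.
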